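\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\def\R{\mathbb{R}}
\def\G{\mathbb{G}}
\def\mc{\mathcal}
\def\d{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Limits of Brownian bridge approximation for kernel estimates in single index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consistency theory of the Fr\'echet single index model rests on a Brownian bridge approximation for kernel estimates along all projections of a predictor in $\R^p$. This paper studies how accurate such an approximation can be. We assume that $p\ge2$, the predictor has a bounded density on a bounded connected set, the response weight is bounded and nonnegative, the kernel is continuous, integrable and of bounded variation, and the bandwidth is $h=n^{-a+o(1)}$ with $0<a<1$. The smallest expected uniform error over all couplings, divided by the expected supremum of the bridge, is shown to converge to
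$$\sqrt{2\,(1-1/(ap))_+}.$$
Thus, although the smoothing is one-dimensional, the remainder can be made negligible exactly when $a\le1/p$, and it exceeds the Gaussian term when $a>2/p$. For $a<1/p$ and compactly supported kernels of exact Fourier smoothness $\alpha$, the smallest expected error of the standardized estimate is $(nh^p)^{-\min(\alpha/p,1/2)}$ up to logarithmic factors.
\end{abstract}

\tableofcontents

\section{Introduction}

Single index models are attractive because they replace smoothing in $p$ dimensions by smoothing along one projection $\theta'X$ \cite{ich}. Since the direction is unknown, their theory needs control of a kernel estimate in all directions at once. In a fixed direction, a classical tool is to replace the empirical process by a nearby Brownian bridge \cite{kmt,sil}. One may ask whether a single bridge can serve every direction.

Ghosal, Meiring and Petersen \cite{gmp} take this route in combining the single index model with local Fr\'echet regression \cite{pm} for responses in a metric space. Their Lemma~2, which they single out as being of interest in itself, splits the centered kernel density estimate of $\theta'X$ into a Gaussian term and a remainder, uniformly in $\theta$. Their Lemma~4 does the same for the kernel sums in the local Fr\'echet criterion. The remainder bounds worsen with $p$, and this is how the dimension enters their bandwidth condition.

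This paper shows how far those two lemmas can be improved. The answer is governed by $nh^p$, the effective sample size of a $p$-dimensional smoother. When $nh^p$ tends to zero polynomially, no coupling has a negligible remainder, and we find the best possible remainder with its exact constant. When $nh^p$ grows polynomially, we find the best exponent for the expected remainder, for standard kernels. Earlier work gives upper bounds for general classes of functions \cite{rio,cy,cmu} and lower bounds for classes of sets such as balls \cite{beck}. We know of no earlier lower bound or sharp constant for the projected kernel process.

Section~\ref{sec:back} describes the approximation of \cite{gmp}. Section~\ref{sec:main} defines the optimal error, states the assumptions and results, and compares them with earlier bounds. Section~\ref{sec:disc} discusses what remains open, and all proofs are in Section~\ref{sec:proofs}.

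\section{Background on Projected Kernel Estimates}\label{sec:back}

Let $(X_i,R_i)$, $i=1,\dots,n$, be independent copies of $(X,R)\in\R^p\times[0,1]$, with $p\ge2$ fixed. Density estimation corresponds to $R\equiv1$. For a response $Y$ in a bounded metric space $(\Omega,d)$ and a fixed $\omega\in\Omega$, the local Fr\'echet criterion corresponds to $R=d^2(Y,\omega)/\mathrm{diam}^2(\Omega)$.

For a kernel $\kappa$, a bandwidth $h$ and $s=(\theta,u)$ in $\mc C=S^{p-1}\times\R$, put
$$\kappa_s(x)=h^{-1/2}\kappa\Big(\frac{\theta'x-u}{h}\Big),\qquad g_s(x,r)=r\kappa_s(x).$$
Write $\G_ng=n^{-1/2}\sum_i\{g(X_i,R_i)-Eg(X,R)\}$ for the empirical process. Let $\G$ be the Brownian bridge, that is, the centered Gaussian process with the same covariance. Set
$$Z_s=\G_ng_s,\qquad B_s=\G g_s,$$
taking a continuous version of $B$. Then $Z_s$ is the centered kernel estimate multiplied by $\sqrt{nh}$. With $\mc X$ the support of $X$, the index set of interest is $\mc T=\{(\theta,\theta'x):\theta\in S^{p-1},x\in\mc X\}$.

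A \emph{coupling} is a construction of the sample and $\G$ on one probability space. Its error is
$$\Delta_n=\sup_{s\in\mc T}|Z_s-B_s|.$$
The bridge term $\rho_{n,\theta}$ and the remainder $\varepsilon_{n,\theta}$ of \cite{gmp} correspond to $h^{-1/2}B$ and $h^{-1/2}(Z-B)$. On the present scale their Lemmas~2 and~4, which build on \cite{cr}, assert the almost sure bounds
\begin{equation}\label{eq:gmp}
\Delta_n=O\big\{(nh^{p+1})^{-1/(2p+2)}\log^{3/2}n\big\}\quad\text{and}\quad
\Delta_n=O\big\{(nh^{p+2})^{-1/(2p+4)}\log^{3/2}n\big\}
\end{equation}
for density estimation and regression, respectively.

\section{The Optimal Approximation Error}\label{sec:main}

\subsection{Problem Definition}

The target is $\mc E_n=\inf E\Delta_n$, where the infimum is over all couplings. Three conditions are used.
\begin{itemize}
\item[(K)] The kernel $\kappa$ is continuous, integrable, of bounded variation and not identically zero.
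\item[(F)] The predictor has a bounded density $f$, its support $\mc X$ lies in the unit ball, and each set $\{\theta'x:x\in\mc X\}$ is an interval. Also $0\le R\le1$ and $ER>0$.
\item[(H)] The bandwidth is $h=n^{-a+o(1)}$ for some $a\in(0,1)$.
\end{itemize}
Condition (K) allows signed kernels, such as those in local linear weights. In (F) the unit ball is only a normalization, and the interval condition holds whenever $\mc X$ is connected. No smoothness of the distribution is assumed.

Let $f_j(x)=E(R^j|X=x)f(x)$, taken to vanish off $\mc X$. Let $v(\theta,u)$ be the integral of $f_2$ over the hyperplane $\theta'x=u$. With $\mu$ the product of surface measure and Lebesgue measure on $\mc C$, the largest asymptotic variance is
$$\sigma^2=\norm{\kappa}_2^2\,\norm{v}_{L^\infty(\mu)}\in(0,\infty).$$

\subsection{Theoretical Properties}

\begin{theorem}\label{thm:const}
Suppose (K), (F) and (H) hold. Then
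$$\frac{\mc E_n}{\sqrt{\log n}}\longrightarrow c_*=2\sigma\sqrt{(ap-1)_+}.$$
Moreover, $P\{\Delta_n\ge(c_*-\epsilon)\sqrt{\log n}\}\to1$ for every $\epsilon>0$ and every sequence of couplings.
\end{theorem}

The constant has a simple interpretation. There are about $h^{-p}$ distinguishable pairs $(\theta,u)$. If $Z$ and $B$ are independent, their difference exceeds $t$ at about $h^{-p}\exp\{-t^2/(4\sigma^2)\}$ of them. The proof shows that a coupling can remove $n^{1-\epsilon}$ such exceedances but cannot remove $n^{1+\epsilon}$. Setting their number equal to $n$ gives $t=c_*\sqrt{\log n}$.

\begin{cor}\label{cor:ratio}
Suppose (K), (F) and (H) hold. Then
$$\frac{\mc E_n}{E\sup_{\mc T}|B_s|}\longrightarrow\sqrt{2\Big(1-\frac1{ap}\Big)_+}.$$
\end{cor}

This limit depends on neither the kernel nor the distribution. At the customary bandwidth $h=n^{-1/5}$, the remainder can be made negligible exactly when $p\le5$. For $p=10$, the largest dimension simulated in \cite{gmp}, the best remainder at that bandwidth is asymptotically as large as the Gaussian term.

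When $a<1/p$ the error tends to zero, at a rate that depends on the Fourier transform $\hat\kappa(t)=\int\kappa(u)e^{-itu}\d u$. Consider the condition
\begin{equation}\label{eq:decay}
|\hat\kappa(t)|\le C(1+|t|)^{-\alpha-1/2},
\end{equation}
which under (K) always holds with $\alpha=1/2$. Say that $\kappa$ has \emph{exact smoothness} $\alpha$ if, in addition, $\liminf_{T\to\infty}T^{2\alpha}\int_T^{2T}|\hat\kappa|^2>0$.

\begin{theorem}\label{thm:rate}
Suppose (K), (F) and (H) hold with $a<1/p$, and put $N=nh^p$.
\begin{itemize}
\item[i)] If \eqref{eq:decay} holds with $\alpha\ge1/2$, then $\mc E_n=O(N^{-\min(\alpha/p,1/2)}\log^4n)$.
\item[ii)] There is $c>0$ such that $\mc E_n\ge cN^{-1/2}$ for large $n$. If $a>1/(2p)$, then also $P(\Delta_n\ge cN^{-1/2})\to1$ for every sequence of couplings.
\item[iii)] If $\kappa$ has compact support and exact smoothness $\alpha$, then for each $\epsilon>0$ there is $c>0$ such that $\liminf P(\Delta_n\ge cN^{-\alpha/p})\ge1-\epsilon$ for every sequence of couplings.
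\end{itemize}
\end{theorem}

By the asymptotics of Bessel functions, $(1-u^2)_+^{\alpha-1/2}$ has exact smoothness $\alpha$ for each $\alpha>1/2$. For these kernels, $\mc E_n$ therefore has order $N^{-\min(\alpha/p,1/2)}$ up to logarithms. The Epanechnikov kernel has $\alpha=3/2$ and the biweight kernel has $\alpha=5/2$. For the Gaussian kernel, parts i) and ii) give the exponent $1/2$ in every dimension.

\subsection{Comparison with Earlier Bounds}

We ignore logarithms in this comparison. For $a<1/p$, Theorem~\ref{thm:rate} replaces both rates in \eqref{eq:gmp} by $N^{-1/(2p)}$, in mean, for every kernel satisfying (K). Letting $\alpha\downarrow1/2$ shows that no larger exponent holds for that whole class. The response therefore costs no additional dimension.

It is suggested in \cite{gmp} that Tusn\'ady's theorem \cite{tus} be used when $p=2$. The rate of that theorem would be $(nh)^{-1/2}$ on our scale. Part ii) shows that it does not carry over to projections: for $1/4<a<1/2$ it fails even in probability.

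For $R\equiv1$ and under their design conditions, the theorem of Rio \cite{rio} gives $N^{-1/(2p)}$, and that of Cattaneo and Yu \cite{cy} gives $N^{-1/p}$ for Lipschitz kernels. Part i) improves the latter whenever $p\ge3$ and $\alpha>1$. Like Beck's bound for balls \cite{beck}, parts ii) and iii) rest on Fourier analysis.

The expression $\sqrt{\log(h^{-p}/n)}$ behind Theorem~\ref{thm:const} has the form of Spencer's discrepancy bound \cite{spe}. Our construction borrows from Lovett and Meka \cite{lm} the idea of freezing a coordinate once it reaches a barrier. The additional difficulty here is to preserve both marginal laws exactly while losing nothing in the constant.

\section{Discussion}\label{sec:disc}

A single index reduces the dimension of the smoothing problem, but the problem of strong approximation remains $p$-dimensional. This does not contradict the consistency theorem of \cite{gmp}, which needs only $\Delta_n=o_P(\sqrt{nh})$. It does show that, for every $p\ge2$, their admissible bandwidths include some at which no bridge leaves a remainder of smaller order. For $a>1/p$, inference over all directions must be justified in another way, for example by approximating only the supremum \cite{cck}.

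Several questions remain. Theorem~\ref{thm:rate} leaves a logarithmic gap, and at $a=1/p$ we show only that $\mc E_n=o(\sqrt{\log n})$. When $\alpha>p/2$ and $a\le1/(2p)$, the matching lower bound is proved in mean but not in probability. Our couplings are constructed for each $n$ separately, and we claim no almost sure upper bound. As in Lemma~4 of \cite{gmp}, the point $\omega$ is held fixed.

\section{Proofs}\label{sec:proofs}

Throughout, (F) and (H) hold and $n$ is large. Constants $c,C>0$ depend on neither $n$ nor the coupling. Dots denote derivatives. A coupling of finitely many coordinates of $\G_n$ and $\G$ extends to a full coupling by drawing the rest from the conditional distributions.

The densities of the variables $\theta'X$ are uniformly bounded. Hence, for a kernel $k$, assumed smooth in the second inequality,
\begin{equation}\label{eq:basic}
\norm{Rk_s(X)}_2\le C\norm{k}_2,\qquad \norm{Rk_{s_1}(X)-Rk_{s_2}(X)}_2\le C\norm{\dot k}_2\,|s_1-s_2|/h.
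\end{equation}
We use Gaussian concentration in the following form. Let $G$ be a centered Gaussian element of a Hilbert space, whose covariance has operator norm at most $\varsigma^2$, and let $F$ be 1-Lipschitz. Then $\Var F(G)\le\varsigma^2$ and, if $F\ge0$,
\begin{equation}\label{eq:conc}
P\big\{|F(G)-\norm{F(G)}_2|>\varsigma(1+y)\big\}\le2e^{-y^2/2},\qquad y>0.
\end{equation}
Finally, fix a Schwartz function $\varpi\ge0$ on $\R^p$ that is at least 1 on the unit ball and has a compactly supported Fourier transform.

\subsection{Lemmas~\ref{lma:max}--\ref{lma:count} and their proofs}

Lemma~\ref{lma:max} allows us to change the kernel and to discretize. Lemma~\ref{lma:couple} couples finitely many coordinates. Lemma~\ref{lma:bessel} shows that oscillating ridge functions are nearly orthogonal, and Lemma~\ref{lma:count} uses this to control the number of large values of $Z$.

\begin{lemma}\label{lma:max}
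Let $k$ be continuous and integrable, with total variation at most $V$. Let $\mc F$ be a class of functions of the form $rk_s(x)$ or $rk_{s_1}(x)-rk_{s_2}(x)$, each with second moment at most $\varsigma^2$. Then, with $C$ depending only on $p$,
$$E\sup_{\mc F}|\G_ng|+E\sup_{\mc F}|\G g|\le C\big\{\varsigma\sqrt{\log n}+V(nh)^{-1/2}\log n\big\}.$$
\end{lemma}

\begin{proof}
The class has envelope $U=2Vh^{-1/2}$. Since $k$ is a difference of bounded monotone functions, its $L^2(Q)$ covering numbers at radius $\epsilon U$ are at most $(C/\epsilon)^C$ for every $Q$ \cite[Lemma~22]{np}. We may assume $U/\sqrt n\le\varsigma\le U$. With $\ell=\log(CU/\varsigma)\le C\log n$, the first expectation is at most $C(\varsigma\sqrt\ell+U\ell/\sqrt n)$ by \cite[Corollary~5.1]{cck}. The second is at most $C\varsigma\sqrt\ell$ by Dudley's entropy bound.
\end{proof}

The next lemma is only a tool here. Its proof uses Lindeberg replacement with an accumulating Gaussian part, as in \cite{zhai}, and a Hermite expansion, as in \cite{bon}.

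\begin{lemma}\label{lma:couple}
Let $\zeta_1,\dots,\zeta_m$ be i.i.d.\ centered elements of a real Hilbert space with $|\zeta_i|\le1$, and let $c_1,\dots,c_M$ have norm at most 1. The vector $S=(\sum_i\langle c_j,\zeta_i\rangle)_{j\le M}$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that $E|S-G|_\infty\le C\log^3(m+M+1)$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Project onto the span of the $c_j$, where $\norm y_*=\max_j|c_j'y|$ is a norm. Let $\Sigma$ be the covariance of $\zeta_1$, so that $\mathrm{tr}\,\Sigma\le1$, and let $\gamma_i$ be independent $N(0,\Sigma)$ vectors. Put $q=2\log(m+M+1)$ and $\Lambda=C_0q$, with $C_0$ a large constant. By Kantorovich--Rubinstein duality, it suffices to bound $E\varphi(\sum\zeta_i)-E\varphi(\sum\gamma_i)$ for $\varphi$ that is 1-Lipschitz in $\norm\cdot_*$. Adding an independent $N(0,\Lambda I)$ vector to both sums changes this difference by at most $Cq$.

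Replace the summands one at a time. At step $k=0,\dots,m-1$, conditionally on the sum $x$ of the remaining $\zeta_i$, we compare $E\Phi(\zeta_1)$ with $E\Phi(\gamma_1)$, where
$$\Phi(y)=E\varphi(x+\Gamma^{1/2}W+y),\qquad\Gamma=\Lambda I+k\Sigma,\qquad W\sim N(0,I).$$
Let $\Phi_3$ be $\Phi$ minus its second order Taylor polynomial at zero. The first two moments of $\zeta_1$ and $\gamma_1$ agree, so it is enough to prove
\begin{equation}\label{eq:step}
|E\Phi_3(Y)|\le Cq^2/(k+1)\qquad\text{for }Y=\zeta_1\text{ and }Y=\gamma_1.
\end{equation}
Both choices satisfy $E\{(y'Y)^2|Y|^{2j}\}\le C^jj!\,y'\Sigma y$ for all $y$ and $j\ge1$. In the Gaussian case this follows from the Cauchy--Schwarz inequality and $E|Y|^{4j}\le(4j)^{2j}$.

Put $Y_t=\exp(-t\Gamma^{-1})Y$ and $\eta_t=\Gamma^{-1/2}Y_t$. Then
$$\Phi_3(Y)=\int_0^\infty\nabla\Phi_3(Y_t)'\Gamma^{-1}Y_t\,\d t.$$
Let $H_j$ be the Hermite tensors, defined by $\exp(\eta'W-|\eta|^2/2)=\sum_j\langle\eta^{\otimes j},H_j(W)\rangle/j!$. A Gaussian change of measure gives
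$$\nabla\Phi_3(Y_t)=\sum_{j\ge2}\frac1{j!}E_W\big[\nabla\varphi(x+\Gamma^{1/2}W)\langle\eta_t^{\otimes j},H_j(W)\rangle\big].$$
The gradient on the right does not involve $Y$, and $|\nabla\varphi'y|\le\norm y_*$. Therefore
$$|E\Phi_3(Y)|\le\int_0^\infty\sum_{j\ge2}E\norm{V_{t,j}}_*\,\d t,\qquad V_{t,j}=\frac1{j!}E_Y\big[\Gamma^{-1}Y_t\langle\eta_t^{\otimes j},H_j(W)\rangle\big].$$
The interchanges are justified by $\sum_j|\eta_t|^j/\sqrt{j!}\le C\exp(|Y|^2/\Lambda)$ and the exponential decay of $Y_t$.

We have $\Sigma\preceq\Gamma/(k+1)$, and the eigenvalues of $\Gamma$ lie in $[\Lambda,\Lambda+m]$. Using $ze^{t/z}\ge z+t$, we obtain for $|c|\le1$
$$E\eta_t\eta_t'\preceq\frac I{k+1},\qquad|\eta_t|^2\le\frac{|Y|^2}{\Lambda+t},\qquad E(c'\Gamma^{-1}Y_t)^2\le\frac{e^{-t/(\Lambda+m)}}{(k+1)(\Lambda+t)}.$$
The first bound implies $|E(\eta_t\otimes U)|^2\le E|U|^2/(k+1)$ for any random tensor $U$, by treating each entry of $U$ separately. Hence
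$$\norm{c'V_{t,j}}_2^2=\frac{|E\{(c'\Gamma^{-1}Y_t)\eta_t^{\otimes j}\}|^2}{j!}\le\frac{E\{(c'\Gamma^{-1}Y_t)^2|\eta_t|^{2j-2}\}}{j!\,(k+1)}\le\frac{e^{-t/(\Lambda+m)}}{(k+1)^2}\Big(\frac C{\Lambda+t}\Big)^j.$$
By Gaussian hypercontractivity, $E\norm{V_{t,j}}_*\le M^{1/q}q^{j/2}\max_i\norm{c_i'V_{t,j}}_2$. For large $C_0$ the sum over $j$ is dominated by a geometric series, so
$$|E\Phi_3(Y)|\le\frac{Cq}{k+1}\int_0^\infty\frac{e^{-t/(2\Lambda+2m)}}{\Lambda+t}\,\d t\le\frac{Cq^2}{k+1}.$$
This proves \eqref{eq:step}, and summing over $k$ completes the proof.
\end{proof}

Call a real kernel \emph{regular} if its Fourier transform is smooth and compactly supported in $\R\setminus\{0\}$. Regular kernels are dense in $L^2(\R)$. For fixed $\eta\in(0,1)$, let $\mc S$ be a maximal $\eta h$-separated subset of $\mc T$. Then $|\mc S|\le Ch^{-p}$.

\begin{lemma}\label{lma:bessel}
i) For $k\in L^1\cap L^2$ and $b>0$, the operator
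$$\mc R_{k,b}\,g(\theta,u)=b^{-1/2}\int g(x)\,k\{(\theta'x-u)/b\}\,\d x$$
from $L^2(\R^p)$ to $L^2(\mu)$ has squared norm at most $Cb^p\sup_t|t|^{1-p}|\hat k(t)|^2$.

ii) If $\kappa$ is regular, the covariance matrix $\Sigma$ of $(Z_s)_{s\in\mc S}$ has operator norm at most $C$, where $C$ may depend on $\kappa$ and $\eta$.
\end{lemma}

\begin{proof}
By Plancherel's theorem in $u$,
$$\norm{\mc R_{k,b}\,g}^2=\frac b{2\pi}\int_{S^{p-1}}\int_\R|\hat g(t\theta)|^2|\hat k(bt)|^2\,\d t\,\d\theta.$$
Part i) follows on writing $\norm{\hat g}_2^2$ in polar coordinates.

For ii), we have $\Sigma\preceq\norm f_\infty Q$, where $Q_{s_1s_2}=\int\kappa_{s_1}\kappa_{s_2}\varpi$. The function $\kappa_s$ is a superposition of waves with frequencies $t\theta$, $|t|\ge c/h$. Since $\hat\varpi$ has compact support, $Q_{s_1s_2}=0$ unless $\theta_2$ is within $Ch$ of $\theta_1$ or of $-\theta_1$.

Fix $s_1$ and one of these signs. Among the corresponding $s_2\in\mc S$, at most $C$ have $u_2$ in any interval of length $h$, and $\theta_2'x$ varies by at most $Ch|x|$. The sum of $|\kappa_{s_2}(x)|$ over them is thus at most $Ch^{-1/2}(1+|x|)$. Consequently
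$$\sum_{s_2}|Q_{s_1s_2}|\le\frac Ch\int|\kappa\{(\theta_1'x-u_1)/h\}|\,(1+|x|)\,\varpi(x)\,\d x\le C,$$
and Schur's test applies.
\end{proof}

Put $\lambda=\log n$. Call a smooth function $\chi:\R\to[0,1]$ \emph{admissible} if $|\dot\chi|\le\lambda\chi$ and $|\ddot\chi|\le\lambda^2\chi$.

\begin{lemma}\label{lma:count}
Let $\kappa$ be regular and fix $q>2/(1-a)$. Let $\xi_{is}=g_s(X_i,R_i)-Eg_s(X,R)$ and
$$H=\sum_{s\in\mc S}\chi_s\Big(n^{-1/2}\sum_{i\le m}\xi_{is}\Big).$$
Uniformly over $m\le n$ and admissible $\chi_s$,
$$\norm{H-EH}_q\le C\lambda\norm H_q^{1/2}+o(1)\norm H_q.$$
In particular $\norm H_q\le C(EH+\lambda^2)$, and $H/EH\to1$ in probability if $EH/\lambda^2\to\infty$.
\end{lemma}

\begin{proof}
We have $|\xi_{is}|/\sqrt n\le\delta=C(nh)^{-1/2}$. Let $z_{is}$ be the argument of $\chi_s$ with the $i$th summand removed, and put $H_i=\sum_s\chi_s(z_{is})$. Admissibility gives $\chi_s(y+z)\le e^{\lambda|z|}\chi_s(y)$, and $\lambda\delta\to0$. Hence $H_i\le2H$ and $|H-H_i|\le C\lambda\delta H$. By Taylor's theorem,
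$$H-H_i=n^{-1/2}\sum_s\dot\chi_s(z_{is})\xi_{is}+\rho_i,\qquad|\rho_i|\le\frac{\lambda^2}n\sum_s\chi_s(z_{is})\xi_{is}^2.$$
Let $E_i$ integrate out observation $i$. Then $|\rho_i|\le\lambda^2\delta^2H_i$ and $E_i|\rho_i|\le C\lambda^2H_i/n$. Applying Lemma~\ref{lma:bessel} ii) to the linear term, we get
$$E_i(H-H_i)^2\le Cn^{-1}(\lambda^2H_i+\lambda^4\delta^2H_i^2).$$
With $\mc F_i$ generated by the first $i$ observations, the martingale differences of $H$ are $d_i=E(H-E_iH|\mc F_i)$. By Jensen's inequality,
$$\norm{E(d_i^2|\mc F_{i-1})}_{q/2}\le Cn^{-1}(\lambda^2\norm H_q+\lambda^4\delta^2\norm H_q^2),\qquad\norm{d_i}_q\le C\lambda\delta\norm H_q.$$
The Burkholder--Rosenthal inequality \cite{bur} now gives
\begin{align*}
\norm{H-EH}_q&\le C\Big\|\sum_iE(d_i^2|\mc F_{i-1})\Big\|_{q/2}^{1/2}+C\Big(\sum_i\norm{d_i}_q^q\Big)^{1/q}\\
&\le C\lambda\norm H_q^{1/2}+C(\lambda^2+n^{1/q}\lambda)\,\delta\,\norm H_q.
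\end{align*}
The last coefficient tends to zero because $1/q<(1-a)/2$. The two consequences follow from $\norm H_q\le EH+\norm{H-EH}_q$.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
\emph{Step 1: reductions.} Replace $\kappa$ by a regular kernel within $\epsilon$ of it in $L^2$. By \eqref{eq:basic} and Lemma~\ref{lma:max}, under any coupling this changes $\Delta_n$ and $\sup|B_s|$ by at most $C\epsilon\sqrt{\log n}+o(1)$ in $L^1$. It changes $\sigma$ by at most $C\epsilon$. By Markov's inequality and since $\epsilon$ is arbitrary, we may assume that $\kappa$ is regular.

For the same reasons, replacing $\mc T$ by $\mc S$ changes these suprema by at most $C\eta\sqrt{\log n}+o(1)$ in $L^1$, with $C$ independent of $\eta$. From now on $Z$ and $B$ are vectors indexed by $\mc S$.

For almost every $\theta$ we have $Eg_s^2=\int\kappa^2(y)v(\theta,u+hy)\,\d y$. By continuity in $s$, it follows that $\Var Z_s\le\sigma^2$ for all $s$. Also $Eg_s^2\to\norm\kappa_2^2v(s)$ in $L^1(\mu)$, and $|Eg_s|\le Ch^{1/2}$. So for each $\sigma_1<\sigma$, the set of $s\in\mc T$ with $\Var Z_s\ge\sigma_1^2$ has measure bounded away from zero. Given $0<\sigma_0<\sigma$, \eqref{eq:basic} then shows that, for small $\eta$,
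\begin{equation}\label{eq:many}
\#\{s\in\mc S:\Var Z_s\ge\sigma_0^2\}\ge ch^{-p}.
\end{equation}

For a level $t$ and weights $w_s\in[0,1]$, define the smoothed count
$$H(z,b)=\sum_sw_s\chi(z_s-b_s),\qquad\chi(y)=\frac1{1+e^{-\lambda(y-t)}},$$
and put $\bar H(z)=EH(z,B)$ for fixed $z$. The functions $y\mapsto w_sE\chi(y-B_s)$ are admissible, so Lemma~\ref{lma:count} applies to $\bar H(Z)$. Since $\sqrt\chi$ is $\lambda$-Lipschitz, $H^{1/2}$ is $\lambda$-Lipschitz in each argument for the Euclidean norm, and so is $\bar H^{1/2}$. By \eqref{eq:conc} and Lemma~\ref{lma:bessel} ii), for each fixed $z$,
\begin{equation}\label{eq:Hconc}
P\big\{|H(z,B)^{1/2}-\bar H(z)^{1/2}|>C\lambda(1+y)\big\}\le2e^{-y^2/2}.
\end{equation}

\emph{Step 2: the lower bound.} We may assume $ap>1$. Take $0<\gamma<ap-1$, $t=2\sigma_0\sqrt{\gamma\log n}$ and $w_s=1$.

Kolmogorov's lower exponential bound \cite[Lemma~8.1]{lt} concerns a sum of independent centered terms, each bounded by $\delta$, with total variance $\varsigma^2$. If $x/\varsigma\to\infty$ and $x\delta/\varsigma^2\to0$, the sum exceeds $x$ with probability at least $\exp[-\{1+o(1)\}x^2/(2\varsigma^2)]$. Thus, uniformly over the points in \eqref{eq:many}, both $P(Z_s\ge t/2)$ and $P(B_s\le-t/2)$ are at least $n^{-\gamma/2-o(1)}$. It follows that $E\bar H(Z)\ge n^{ap-\gamma-o(1)}$. By Lemma~\ref{lma:count}, for some $c>0$,
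\begin{equation}\label{eq:Zevent}
P\{\bar H(Z)\ge n^{1+c}\}\to1.
\end{equation}

The vector $Z$ is a function of $n(p+1)$ bounded real variables, with a Lipschitz constant that is polynomial in $n$. Its range $\mc Z$ therefore has a Euclidean 1-net of size $\exp(Cn\log n)$. A union bound in \eqref{eq:Hconc} gives
\begin{equation}\label{eq:Bevent}
P\Big\{\sup_{z\in\mc Z}|H(z,B)^{1/2}-\bar H(z)^{1/2}|\le C\lambda\sqrt{n\log n}\Big\}\to1.
\end{equation}
The event in \eqref{eq:Zevent} involves only $Z$, and the event in \eqref{eq:Bevent} involves only $B$. Under any coupling, both therefore hold with probability tending to one, and then $H(Z,B)\ge1$. On the other hand, $\Delta_n\le t-p$ would imply $H(Z,B)\le|\mc S|n^{-p}=o(1)$. Hence $P(\Delta_n>t-p)\to1$. Let $\gamma\uparrow ap-1$ and $\sigma_0\uparrow\sigma$.

\emph{Step 3: construction of a coupling.} Take $\gamma>(ap-1)_+$ and $t=2\sigma\sqrt{\gamma\log n}$. Fix an integer $L$ and a number $\tau>0$. Split the sample into $L$ blocks of sizes $n_l=n/L+O(1)$. Let $Z^l$ be the contribution of block $l$ to $Z$, with covariance $\Sigma^l=(n_l/n)\Sigma$. We generate the blocks in order, each together with two Gaussian vectors $B^l$ and $\check B^l$. Write
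$$D^l=\sum_{j\le l}(Z^j-B^j),\qquad\check D^l=\sum_{j\le l}(Z^j-\check B^j),$$
and define the set of frozen coordinates by
$$J_l=\{s:|D^j_s|>t+1\text{ for some }j<l\}.$$

Condition on everything generated before block $l$, and write $J=J_l$. Put $\beta_l^2=\sup_{|x|\le1}\sum_{s\in J}\kappa_s(x)^2$. By Lemma~\ref{lma:couple}, with the coordinate vectors as the $c_j$, we can generate block $l$ together with $G\sim N(0,\Sigma^l_{JJ})$ so that
$$E|Z^l_J-G|_\infty\le C\beta_ln^{-1/2}\log^3n.$$
Set $U=G+\tau W$, where $W$ is an independent standard normal vector, and put $A=\Sigma^l_{\mc SJ}(\Sigma^l_{JJ}+\tau^2I)^{-1}$. Independently of each other and of these variables, draw a copy $\check U$ of $U$ and a vector $B^\perp\sim N(0,\Sigma^l-A\Sigma^l_{J\mc S})$. Define
$$B^l=AU+B^\perp,\qquad\check B^l=A\check U+B^\perp.$$
If $J$ is empty, both vectors equal $B^\perp$.

Computing covariances shows that $B^l$ and $\check B^l$ are each $N(0,\Sigma^l)$, and that $U-B^l_J\sim N(0,\tau^2I)$. Moreover, $\check B^l$ is independent of block $l$. The conditional law of $B^l$ does not depend on the past, and neither does the conditional joint law of block $l$ and $\check B^l$. Consequently the sample is i.i.d., $B=\sum_lB^l$ is $N(0,\Sigma)$, and the $\check B^l$ are independent of one another and of the sample.

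Writing $Z^l_J-B^l_J=(Z^l_J-G)-\tau W+(U-B^l_J)$ and removing the conditioning, we find
\begin{equation}\label{eq:frozen}
E\max_{s\in J_l}|Z^l_s-B^l_s|\le C(E\beta_l)\,n^{-1/2}\log^3n+2\tau\sqrt{2\log(2|\mc S|)}.
\end{equation}
Given the past, $B^l-\check B^l=A(U-\check U)$ is centered Gaussian, with
\begin{equation}\label{eq:leak}
\Var(B^l_s-\check B^l_s\mid\text{past})\le2\tau^{-2}\sum_{s_1\in J_l}\Sigma_{ss_1}^2.
\end{equation}

\emph{Step 4: the frozen set is sparse.} We show that the first term in \eqref{eq:frozen} tends to zero. In this step constants may depend on $L$, $\tau$ and $\eta$. Fix $0<c_0<\min(1-a,1+\gamma-ap)$ and $q>\max\{2/(1-a),2p/c_0\}$. Let $\mc W$ be the set of deterministic weights with $0\le w_s\le1$ and $\sum_sw_s\le h^{1-p}$, and put
$$m_l=\sup_{w\in\mc W}\Big\|\sum_{s\in J_l}w_s\Big\|_q.$$
Then $m_1=0$. By the definition of $J_{l+1}$,
\begin{equation}\label{eq:ind}
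\mathbf 1(s\in J_{l+1})\le\sum_{j\le l}\big\{\mathbf 1(|\check D^j_s|>t)+L^2(B^j_s-\check B^j_s)^2\big\}.
\end{equation}

Consider the first term. The empirical and Gaussian parts of $\check D^j_s$ are independent, with total variance at most $2\sigma^2$. Bernstein's bound on the moment generating function gives
$$E\chi(\pm\check D^j_s)\le P(\pm\check D^j_s>t-\gamma)+n^{-\gamma}\le n^{-\gamma+o(1)}.$$
Inequality \eqref{eq:Hconc} remains valid with $B$ replaced by $\sum_{i\le j}\check B^i$, and with $\chi(y)$ replaced by $\chi(-y)$. Apply it conditionally on the sample, and then apply Lemma~\ref{lma:count} to the conditional mean. Since $\mathbf 1(y>t)\le2\chi(y)$, we obtain, uniformly over $w\in\mc W$,
$$\Big\|\sum_sw_s\mathbf 1(|\check D^j_s|>t)\Big\|_q\le C\big(h^{1-p}n^{-\gamma+o(1)}+\lambda^2\big)\le hn^{1-c_0}.$$

For the second term in \eqref{eq:ind}, the conditional Minkowski inequality and \eqref{eq:leak} give
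$$\Big\|\sum_sw_s(B^j_s-\check B^j_s)^2\Big\|_q\le C\Big\|\sum_{s_1\in J_j}\tilde w_{s_1}\Big\|_q,\qquad\tilde w_{s_1}=\sum_sw_s\Sigma_{ss_1}^2.$$
By Lemma~\ref{lma:bessel} ii), the squared entries in any row or column of $\Sigma$ sum to at most $C$. Hence $\tilde w/C\in\mc W$, and the right side is at most $Cm_j$. Thus $m_{l+1}\le Chn^{1-c_0}+C\sum_{j\le l}m_j$. As $L$ is fixed, $m_l\le Chn^{1-c_0}$ for all $l\le L$.

For $x$ in the unit ball let $w^x_s=(1+|\theta'x-u|/h)^{-2}$. Since $\mc S$ is separated,
$$\sum_sw^x_s\le Ch^{-p}\int w^x_s\,\d\mu(s)\le Ch^{1-p},$$
so that $w^x/C\in\mc W$. Let $x$ range over an $h$-net of the unit ball with $Ch^{-p}$ points. The decay of $\kappa$ gives
$$E\beta_l^2\le\frac Ch\,E\max_x\sum_{s\in J_l}w^x_s\le Ch^{-1-p/q}m_l\le Cn^{1-c_0/2}.$$
The first term in \eqref{eq:frozen} is therefore $o(1)$.

\emph{Step 5: the upper bound.} For each $s$, consider the last $l\le L$ with $s\notin J_l$. Then $|D^{l-1}_s|\le t+1$, and $s$ is frozen in all later blocks. Hence
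$$|Z-B|_\infty\le t+1+\max_l\big(|Z^l|_\infty+|B^l|_\infty\big)+\sum_l\max_{s\in J_l}|Z^l_s-B^l_s|.$$
By Bernstein's inequality and a union bound, the maximum over $l$ has mean at most $C\sqrt{(\log n)/L}+o(1)$. Together with \eqref{eq:frozen} and Step~1, this yields
$$\limsup\frac{\mc E_n}{\sqrt{\log n}}\le2\sigma\sqrt\gamma+C(L^{-1/2}+L\tau+\eta).$$
Here $C$ is independent of $L$, $\tau$ and $\eta$, because $\log(2L|\mc S|)\le p\log n$ eventually. Let $\tau\to0$, then $L\to\infty$, $\eta\to0$ and $\gamma\downarrow(ap-1)_+$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
It suffices to show that $E\sup_{\mc T}|B_s|\sim\sigma\sqrt{2ap\log n}$. Use the reductions of Step~1 above. The upper bound follows from $E|B|_\infty\le\sigma\sqrt{2\log(2|\mc S|)}$. For the lower bound, take $0<\gamma<ap$, $t=\sigma_0\sqrt{2\gamma\log n}$ and $w_s=1$. By \eqref{eq:many}, $\bar H(0)\ge n^{ap-\gamma-o(1)}$. By \eqref{eq:Hconc}, $H(0,B)\ge1$ with probability tending to one, which forces $|B|_\infty>t-p$. Let $\gamma\uparrow ap$ and $\sigma_0\uparrow\sigma$.
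\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Part i).} Put $T=N^{1/p}$ and $\beta=\min(\alpha/p,1/2)$. Let $\hat\psi$ be smooth and even, equal to 1 on $[-1/2,1/2]$ and supported in $[-1,1]$. Define $k$ by $\hat k(t)=\hat\kappa(t)\hat\psi(t/T)$. The total variation of $k$ is bounded in $n$, and $\norm{\kappa-k}_2\le CT^{-\alpha}$ and $\norm{\dot k}_2\le CT$. By Lemma~\ref{lma:max} and \eqref{eq:basic}, replacing $\kappa$ by $k$ and $\mc T$ by an $n^{-2}$-net costs $O(N^{-\beta}\log n)$.

The Fourier transform of $k_s\varpi$ is
$$F_s(y)=\frac{h^{1/2}}{2\pi}\int\hat k(ht)e^{-itu}\hat\varpi(y-t\theta)\,\d t.$$
It vanishes outside the ball $|y|\le n^{1/p}+C$. By the Cauchy--Schwarz inequality, $|F_s(y)|^2\le Ch\int|\hat k(ht)|^2|\hat\varpi(y-t\theta)|\,\d t$. Hence
$$\int|F_s(y)|^2(1+|y|)^p\,\d y\le Ch^{-p}\int_0^T(1+t)^{p-2\alpha-1}\d t\le CnN^{-2\beta}\log n.$$
By Fourier inversion, for $|x|\le1$ the number $rk_s(x)$ is the inner product, in $L^2$ of that ball, of
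$$(2\pi)^{-p}F_s(y)(1+|y|)^{p/2}\qquad\text{and}\qquad r\,\varpi(x)^{-1}e^{-iy'x}(1+|y|)^{-p/2}.$$
The second function does not depend on $s$, and its squared norm is at most $C\log n$. Regard $L^2$ as a real Hilbert space, and apply Lemma~\ref{lma:couple} after centering and rescaling. The net has polynomial size, so the expected error on it is at most $CN^{-\beta}\log^4n$.

\emph{Localization for parts ii) and iii).} Choose a closed ball $\mc A$ in the interior of the convex hull of $\mc X$ with $\int_{\mc A}f_3>0$. This is possible because the boundary of a convex set is null. Let $\mc T_0=\{(\theta,\theta'x):\theta\in S^{p-1},x\in\mc A\}$. By the interval condition in (F), there is $r_0>0$ such that $(\theta,u+y)\in\mc T$ whenever $(\theta,u)\in\mc T_0$ and $|y|\le r_0$.

Below we convolve $Z-B$ in $u$ with a Schwartz function at scale at most $h$, and evaluate on $\mc T_0$. Since $\sup_{s\in\mc C}\norm{Z_s-B_s}_2\le C$, the values of $Z-B$ off $\mc T$ contribute $O(n^{-m})$ in root mean square, for every $m$. We call such terms negligible.

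\emph{Part ii).} Choose $t_0>0$ with $\hat\kappa(t_0)\ne0$. Choose a regular $k$ such that $\mathrm{Re}(\hat\kappa\bar{\hat k})$ is nonnegative, and positive at $t_0$. This holds if, on $t>0$, $\hat k$ is $\hat\kappa(t_0)$ times a narrow bump at $t_0$. Define the backprojection
$$\Psi_Z(x)=h^{-p/2}\int Z_s\,k_s(x)\,\d\mu(s),$$
and define $\Psi_B$ in the same way. By Lemma~\ref{lma:bessel} i), applied to the adjoint operator,
\begin{equation}\label{eq:back}
\norm{\Psi_Z-\Psi_B}_{L^2(\mc A)}\le C\Delta_n+\text{a negligible term}.
\end{equation}

By Fubini's theorem, $\Psi_Z(x)=\sum_i\zeta_i(x)$, where $\zeta_i(x)$ is the centered version of $N^{-1/2}R_i\phi\{(X_i-x)/h\}$ and
$$\phi(x)=\int_{S^{p-1}}\int\kappa(\theta'x+u)k(u)\,\d u\,\d\theta.$$
In polar coordinates, $\hat\phi(y)=c_p|y|^{1-p}\,\mathrm{Re}(\hat\kappa\bar{\hat k})(|y|)$ with $c_p>0$. This function is continuous, nonnegative and compactly supported, so $\phi\in L^2\cap L^\infty$. As $p\ge2$, the sphere $|y|=t_0$ contains three points that sum to zero. Therefore
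$$\int\phi^3=(2\pi)^{-2p}\iint\hat\phi(y_1)\hat\phi(y_2)\hat\phi(-y_1-y_2)\,\d y_1\d y_2>0.$$

Uniformly in $x$, we have $V(x)=nE\zeta_1(x)^2\le C$, $nE\zeta_1(x)^4\le C/N$ and
$$nE\zeta_1(x)^3=N^{-1/2}\{I_n(x)+o(1)\},\qquad I_n(x)=\int\phi^3(y)f_3(x+hy)\,\d y.$$
Expanding the logarithm of the characteristic function to third order gives
$$E\sin\Psi_Z(x)=-\tfrac16e^{-V(x)/2}N^{-1/2}\{I_n(x)+o(1)\}.$$
Put $Q(\Psi)=\int_{\mc A}\sin\Psi(x)\,\d x$. Since $I_n\to f_3\int\phi^3$ in $L^1$, we get $EQ(\Psi_Z)\le-cN^{-1/2}$. By symmetry, $EQ(\Psi_B)=0$. As $Q$ is Lipschitz on $L^2(\mc A)$, \eqref{eq:back} yields $E\Delta_n\ge cN^{-1/2}$.

Because $\hat\phi$ is bounded, the common covariance operator of $\Psi_Z$ and $\Psi_B$ on $L^2(\mc A)$ has norm at most $Ch^p$. Thus $\Var Q(\Psi_B)\le Ch^p$. Also $\int_{\mc A}\zeta_i^2\le C/n$, so
$$Q(\Psi_Z)-Q(\Psi_Z-\zeta_i)=\int_{\mc A}\zeta_i\cos(\Psi_Z-\zeta_i)+O(1/n).$$
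The Efron--Stein inequality gives $\Var Q(\Psi_Z)\le C(h^p+1/n)$. If $a>1/(2p)$, both variances are $o(1/N)$. Chebyshev's inequality and \eqref{eq:back} then give the bound in probability.

\emph{Part iii).} Fix a small $\delta>0$, and put $b=(\delta/n)^{1/p}$ and $T=h/b=(N/\delta)^{1/p}$. Constants in this part do not depend on $\delta$. Let $\hat\psi$ be smooth and even, equal to 1 for $1\le|t|\le2$ and supported in $1/2\le|t|\le3$. Define $k$ by
$$\hat k(t)=T^{\alpha+1/2}\hat\kappa(Tt)\hat\psi(t).$$
Exact smoothness gives $\norm{\hat k}_\infty+\norm k_2+\norm{\dot k}_2\le C$ and $\norm k_2\ge c$.

Let $\tilde Z$ and $\tilde B$ be the processes with kernel $k$ and bandwidth $b$. They are obtained by convolving $Z$ and $B$ in $u$ with $T^\alpha b^{-1}\psi(\cdot/b)$. Writing $\norm\cdot$ for the norm of $L^2(\mc T_0,\mu)$, we therefore have
\begin{equation}\label{eq:filter}
\norm{\tilde Z-\tilde B}\le CT^\alpha\Delta_n+\text{a negligible term}.
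\end{equation}

By Lemma~\ref{lma:bessel} i), the covariance operator of $\tilde B$ has norm at most $Cb^p$, and $\norm{\mc R_{k,b}f_1}^2\le Cb^p$. Hence
$$E\norm{\tilde B}^2=\int f_2(x)\int_{\mc T_0}b^{-1}k^2\{(\theta'x-u)/b\}\,\d\mu\,\d x-O(b^p).$$
Since $\kappa$ has compact support and $\psi$ decays rapidly, $b^{-1}k^2(\cdot/b)$ has mass $o(1)$ outside any fixed neighborhood of zero. Restricting $x$ to the interior of $\mc A$ and using Fatou's lemma, we find $E\norm{\tilde B}^2\ge c_1^2$ for some $c_1>0$. For every fixed $z$ we have $E\norm{z-\tilde B}^2\ge c_1^2$, so \eqref{eq:conc} gives
\begin{equation}\label{eq:small}
P(\norm{z-\tilde B}\le c_1/2)\le2\exp(-cn/\delta).
\end{equation}

Round each $X_i$ to a grid of mesh $\delta b$ and each $R_i$ to a grid of mesh $\delta$. Let $\bar Z$ be the analogue of $\tilde Z$ for the rounded sample, centered at its own mean. The bounds on $\norm k_2$ and $\norm{\dot k}_2$ give $E\norm{\tilde Z-\bar Z}^2\le C\delta^2$.

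A rounded observation has at most $M\le Cn\delta^{-p-2}$ possible values, and $\bar Z$ does not depend on the order of the observations. It thus takes at most $\binom{M+n}n\le\exp\{Cn\log(1/\delta)\}$ values. For small $\delta$, a union bound in \eqref{eq:small} shows that $\norm{\bar Z-\tilde B}>c_1/2$ with probability tending to one, under any coupling. Hence $\norm{\tilde Z-\tilde B}\ge c_1/4$ with probability at least $1-C\delta^2-o(1)$. By \eqref{eq:filter},
$$P\{\Delta_n\ge c(\delta/N)^{\alpha/p}\}\ge1-C\delta^2-o(1).$$
Choosing $\delta$ so that $C\delta^2\le\epsilon$ completes the proof.
\end{proof}

\end{document}
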